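# One evaluation at the final accuracy: a Levenberg-Marquardt method for analytic problems with dynamic accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear least-squares problems, and more general minimization problems on a Hilbert space, whose gradient can be evaluated to any accuracy $\delta$ with otherwise arbitrary errors. The objective is assumed to be real analytic and bounded below, with a known bound on its Hessian near the initial level set. It must also satisfy the Palais-Smale condition and have a Fredholm Hessian at stationary points; in finite dimension a bounded level set ensures both. Stationary points may be singular and need not be isolated.

We propose a subspace Levenberg-Marquardt method with an integer parameter $m$. For $m$ large enough and $\delta$ small enough, depending on the problem, it returns a point with gradient norm at most $\delta+\delta^{1+1/m}$. It uses one evaluation at accuracy $\delta$ and $O(\log(1/\delta))$ evaluations at accuracy $\delta^{1-1/m}$ or coarser. If an evaluation costs $\delta^{-p}$, for any $p>0$, an $\epsilon$-stationary point therefore costs $(1+o(1))\epsilon^{-p}$. Among deterministic methods that use gradients only, the constant one is optimal, and no constant is attainable for all $C^\infty$ functions, even convex ones of one variable.

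**keywords** Levenberg-Marquardt method, Dynamic accuracy, Singular problems, Evaluation cost

## 1 Introduction

The problem addressed here is

$$\min_{x\in X} f(x)=\frac12\|F(x)\|^2, \tag{1.1}$$

where $X$ is a real Hilbert space, possibly $\mathbb R^n$, and $F$ maps $X$ into another Hilbert space. We write $g$ for the gradient of $f$ and $H$ for its Hessian. A point is $\epsilon$-stationary if $\|g(x)\|\le\epsilon$.

The gradient is available only approximately. For any $x$ and any $\delta\in(0,1]$, an *evaluation at level* $\delta$ returns a vector $\tilde g$ with

$$\|\tilde g-g(x)\|\le\delta. \tag{1.2}$$

The errors may be discontinuous in $x$ and may depend on the history of the run. Our main cost model charges $\delta^{-p}$ for such an evaluation, with $p>0$. This describes discretizations of finite order and, for $p=2$, subsampling. Since only (1.2) will be used, the results also apply to objectives that are not of the form (1.1).

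Trust-region and regularization methods that adjust the accuracy along the iterations are studied in [4, Section 10.6] and [3]. Bellavia, Gratton and Riccietti [2] designed a Levenberg-Marquardt method of this kind. They proved global convergence and an $O(\epsilon^{-2})$ iteration bound, and gave a local analysis at solutions with positive definite Hessian. The savings in cost that motivate their method were observed in experiments.

It is natural to ask how large these savings can be. The benchmark is $\epsilon^{-p}$, the price of one evaluation at the accuracy sought. When the underlying iteration converges linearly, this order is reached by tightening the accuracy geometrically, cf. [9, 20]. Paing and Jacot [14] reach the analogous benchmark for convex objectives when $p>2$, and ask what happens without convexity.

Singular stationary points are an obstacle even for analytic objectives. The Łojasiewicz inequality then gives only sublinear rates in general [1]. For $f(x)=x^4/4$, an iteration whose steps are bounded by a multiple of the gradient norm needs at least order $\epsilon^{-2/3}$ steps to lower that norm from $8\epsilon$ to $\epsilon$. If each of these gradients has bounded relative error, the cost is at least of order $\epsilon^{-p-2/3}$. Faster convergence is known under additional structure. Deflation treats isolated zeros of polynomial systems [11], and gradient descent with adaptive steps converges nearly linearly under fourth-order growth [5].

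In this paper we show that the benchmark is attained, with constant one, without convexity and without any restriction on the order of the singularity. We assume analyticity, a known Hessian bound, and the Palais-Smale and Fredholm conditions stated in Section 2. If the parameter $m$ of the method is large enough and $\delta$ is small enough, the returned point satisfies

$$\|g(x)\|\le\|v\|+\delta^{1+1/m}, \tag{1.3}$$

where $v$ is the error in the *only* evaluation made at level $\delta$. The other $O(\log(1/\delta))$ evaluations have level at least $\delta^{1-1/m}$.

With exact gradients, this gives an $\epsilon$-stationary point in $O(\log(1/\epsilon))$ evaluations, also in infinite dimension. We know of no earlier result giving either this count or the cost $O(\epsilon^{-p})$ for all such problems. These are statements about each fixed problem as $\epsilon\to0$. They are not uniform over the class.

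The method rests on three facts.

1. Differences of gradients at nearby points can be interpolated accurately from coarse evaluations. One fine evaluation therefore determines the map $g+v$ on a small ball.
2. The equation $g(x)+v=0$ may have no solution in that ball. However, at any approximate stationary point of $\|g+v\|^2$, analyticity forces $\|g\|$ to be at most about $\|v\|$.
3. Such a point can be found in a subspace whose dimension is bounded independently of $\delta$.

Several ingredients have precedents. Correcting a cheap model by one accurate gradient is standard in multigrid optimization [12]. Spending the budget on one last correction is the idea of Le Cam's one-step estimator [19, Section 5.7]. Higher-order models at singular roots appear in [16], and the separate treatment of a small slow subspace in [17]. Our dimension bound adapts the determinant argument for greedy reduced bases [6]. Lemma 4 follows the usual route to inequalities of Łojasiewicz type, namely curve selection [10] after a Lyapunov-Schmidt reduction [18].

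Section 2 presents the method. Sections 3 and 4 analyse its global and local phases. Section 5 proves (1.3), the cost bounds and their optimality. Section 6 applies the results to problems of data assimilation type and to subsampling.

## 2 The method

Let $x_0$ be the starting point and $\mathcal L=\{x:f(x)\le f(x_0)\}$.

**Assumption 1.** *The function $f$ is real analytic and bounded below on $X$, and $\|H(x)\|\le1$ at every point within distance one of $\mathcal L$.*

Any known bound on the Hessian can be reduced to one by scaling $f$. Analyticity means that $f$ is locally the sum of a norm-convergent power series of bounded multilinear forms. In particular, $g$ has a bounded holomorphic extension to a complex ball around each point.

**Assumption 2.** *Every sequence in $\mathcal L$ along which $g$ tends to zero has a convergent subsequence. At each stationary point in $\mathcal L$, the operator $H$ is Fredholm, that is, it has closed range and finite-dimensional kernel.*

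For $X=\mathbb R^n$, both assumptions hold after scaling whenever $f$ is analytic and $\mathcal L$ is bounded.

The method is built from a refinement procedure that works at a level $t\in(0,1)$. For an integer $m\ge20$ we set

$$\theta=t^{1/m},\qquad \rho=\theta^9,\qquad \tau=t\theta^5,\qquad \lambda=36\,t^2\theta^{-20},\qquad K=\lceil m\log(1/t)\rceil. \tag{2.4}$$

Constants in $O(\cdot)$ may depend on $f$, on $x_0$, on $m$ and on the point $x^*$ under consideration. They never depend on $t$, on $\delta$ or on the errors. The notation $\tilde O(\cdot)$ also allows powers of $\log(1/t)$.

We first describe how derivatives are estimated. Let $c\in X$, and let $V$ be a subspace with orthonormal basis $q_1,\dots,q_d$. Evaluate the gradient at level $t/\theta$ at the points

$$c+\theta\sum_i\alpha_iq_i,\qquad \alpha_i\in\{0,1,2,\dots\},\quad \sum_i\alpha_i\le m.$$

This lattice is unisolvent for polynomials of total degree at most $m$. We denote by $Q:V\to X$ the resulting interpolant of $s\mapsto g(c+s)$.

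**Lemma 1.** *Every $x^*\in X$ has a neighbourhood, independent of $m$, such that for $c$ in it, $d\le m^m$ and $t$ small,*

$$\|Q'(s)w-H(c+s)w\|=O(t/\theta^2)\|w\|\qquad (s,w\in V,\ \|s\|\le\theta).$$

*Proof.* Let $R$ be the Taylor polynomial of degree $m$ of $s\mapsto g(c+s)$ on $V$. At the nodes, the data differ from $R$ by $O(t/\theta+\theta^{m+1})=O(t/\theta)$. The polynomial $Q-R$ interpolates these differences. The Lagrange basis polynomials have derivatives $O(1/\theta)$ on $\|s\|\le\theta$, so $Q'-R'=O(t/\theta^2)$ there. Finally, $R'(s)$ differs from the restriction of $H(c+s)$ to $V$ by $O(\theta^m)=O(t)$. □

Taking $V$ one-dimensional and $s=0$, we can approximate a product $H(c)w$ with error $O(t/\theta^2)\|w\|$ from $m+1$ evaluations. Such products are used to apply the polynomials

$$\psi(\mu)=(1-\mu^2)^K,\qquad \phi(\mu)=\sum_{i=0}^{K-1}\mu(1-\mu^2)^i,\qquad \mu\phi(\mu)=1-\psi(\mu). \tag{2.5}$$

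For self-adjoint $H$ with $\|H\|\le1$, we have $0\preceq\psi(H)\preceq I$ and $\|\phi(H)\|\le K$. The Landweber recurrence $r_0=b$, $r_{i+1}=r_i-H(Hr_i)$ gives

$$\psi(H)b=r_K,\qquad \phi(H)b=\sum_{i<K}Hr_i.$$

Suppose that each product has error at most $\zeta$ times the norm of its argument, with $K\zeta\le1$. Since $\|I-H^2\|\le1$, induction shows that both vectors are computed with error $O(K^2\zeta)\|b\|$. With our products this error is

$$\tilde O(t/\theta^2)\|b\|. \tag{2.6}$$

---

**Algorithm 2.1: Refinement of a point $y$ at level $t$**

Given $y$, $t$ and $m$, define the parameters (2.4) and set $V=\{0\}$. Evaluate the gradient at $y$ at level $t$, obtaining $\tilde g$. Make all other evaluations at level $t/\theta$.

For $i=1,\dots,m^m$:

1. Build the interpolant $Q$ on $V$ with centre $y$, and set $T(s)=\tilde g+Q(s)-Q(0)$.
2. Compute a minimizer $s\in V$ of $\|T(s)\|^2+\lambda\|s\|^2$. Set $x=y+s$ and $e=T(s)$.
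3. Using approximate products with $H=H(x)$, compute $w_1\approx\phi(H)e$ and $u\approx H\psi(H)e$. Set $b=u/\|u\|$, or $b=0$ if $u=0$, and compute $w_2\approx\rho\,\psi(H)b$.
4. If both $w_1$ and $w_2$ are within distance $\tau$ of $V$, return $x$. Otherwise enlarge $V$ by one of them that is not.

If the loop ends, return the last $x$.

---

Step 2 is a Levenberg-Marquardt subproblem for the equation $g=0$, with a polynomial model in place of the linear one. Its degree and number of variables are bounded in terms of $m$. The whole procedure makes $O(1+\log(1/t))$ evaluations, whatever its input.

---

**Algorithm 2.2: Dynamic accuracy method for problem (1.1)**

Given $x_0$, $\delta\in(0,1/4]$ and $m\ge20$, set $\ell=\log(1/\delta)$ and $t_j=\delta^{(1-1/m)^j}$. Let $j_0$ be the largest index with $t_{j_0}\le\ell^{-1/2}$. Set $\eta=t_{j_0+1}$ and $y=x_0$.

1. Evaluate the gradient at $y$ at level $\eta/4$, obtaining $\tilde g$. If $\|\tilde g\|>\eta$, replace $y$ by $y-\frac{\eta}{2}\tilde g/\|\tilde g\|$ and repeat this step.
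2. For $j=j_0,j_0-1,\dots,0$, replace $y$ by the output of Algorithm 2.1 at level $t_j$.

Return $y$.

---

## 3 Global convergence

The role of step 1 of Algorithm 2.2 is to approach the set $\mathcal S=\{x\in\mathcal L:g(x)=0\}$. Put $\Delta=f(x_0)-\inf f$.

**Lemma 2.** *Let Assumption 1 hold and let $\eta\in(0,1]$. Step 1 of Algorithm 2.2 stops after at most $1+4\Delta/\eta^2$ evaluations, at a point $y\in\mathcal L$ with $\|g(y)\|\le5\eta/4$.*

*Proof.* If $\|\tilde g\|>\eta$, then $\langle g(y),\tilde g\rangle/\|\tilde g\|\ge3\eta/4$. By the Hessian bound, the step lowers $f$ by at least $3\eta^2/8-\eta^2/8=\eta^2/4$. This bounds the number of steps and keeps $y$ in $\mathcal L$. The last claim follows from the stopping test and (1.2). □

**Lemma 3.** *Let Assumptions 1 and 2 hold. Then $\mathcal S$ is nonempty and compact, and*

$$\sup\{\operatorname{dist}(y,\mathcal S):y\in\mathcal L,\ \|g(y)\|\le\eta\}\to0\qquad\text{as }\eta\to0.$$

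*Proof.* By Assumption 2, any sequence in $\mathcal L$ along which $g\to0$ has a subsequence converging to a point of $\mathcal S$. Lemma 2 provides such a sequence, so $\mathcal S$ is nonempty. Applying the same fact to sequences in $\mathcal S$ gives compactness. Applying it to a sequence that stays away from $\mathcal S$ gives the limit, by contradiction. □

## 4 Local convergence

Throughout this section Assumptions 1 and 2 hold, $x^*\in\mathcal S$ is fixed, and $k=\dim\ker H(x^*)$.

We begin with the consequence of analyticity on which the method depends. Even at a singular point, the Newton equation can be solved by a short step, up to a small relative residual.

**Lemma 4.** *There are $a\in(0,1)$ and a neighbourhood of $x^*$ such that, for each $x$ in it, some $d^*\in X$ satisfies*

$$\|d^*\|\le\|g(x)\|^a,\qquad \|g(x)+H(x)d^*\|\le\|g(x)\|^{1+a}. \tag{4.7}$$

*Proof.* First let $\gamma$ be an analytic map from a neighbourhood of a closed ball $B\subset\mathbb R^k$, centred at zero, to $\mathbb R^k$. Suppose that $\gamma(0)=0$ and $\gamma\not\equiv0$. For $\gamma(\xi)\neq0$ and for small $r>0$, define

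$$q(\xi)=\min_{d\in\mathbb R^k}\max\left\{\|d\|,\frac{\|\gamma(\xi)+\gamma'(\xi)d\|}{\|\gamma(\xi)\|}\right\}\le1,\qquad \omega(r)=\sup_{\xi\in B,\ \|\gamma(\xi)\|=r}q(\xi).$$

These functions are globally subanalytic. We use two standard facts [7, 8]. A globally subanalytic family of nonempty sets has a globally subanalytic selection. A bounded globally subanalytic function of $r>0$ has a convergent Puiseux expansion at zero.

Select $\xi(r)\in B$ with $\|\gamma(\xi(r))\|=r$ and $q(\xi(r))\ge\omega(r)/2$, and put $n(r)=\gamma(\xi(r))/r$. Both curves are bounded. Their expansions give $r\xi'(r)=O(r^\beta)$ and $rn'(r)=O(r^\beta)$ for some $\beta\in(0,1]$. Differentiating $\gamma(\xi(r))=rn(r)$ shows that $d=-r\xi'(r)$ satisfies

$$\gamma(\xi(r))+\gamma'(\xi(r))d=-r^2n'(r).$$

Hence $\omega(r)=O(r^\beta)$. So for every $\xi$ near zero there is a $d$ with

$$\|d\|=O(\|\gamma(\xi)\|^\beta),\qquad \|\gamma(\xi)+\gamma'(\xi)d\|=O(\|\gamma(\xi)\|^{1+\beta}). \tag{4.8}$$

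Where $\gamma(\xi)=0$ we take $d=0$. This also covers $\gamma\equiv0$ and $k=0$.

Now let $P_*$ be the orthogonal projector onto $\ker H(x^*)$. By the Fredholm property, the map

$$x\mapsto(\xi,z)=\big(P_*(x-x^*),\,(I-P_*)g(x)\big)$$

has an invertible derivative at $x^*$. Let $\Phi$ be its local analytic inverse. Then $g(\Phi(\xi,z))=z+\Gamma(\xi,z)$, where $\Gamma$ takes values in $\ker H(x^*)$.

Put $\gamma(\xi)=\Gamma(\xi,0)$. We have $\|z\|\le\|g(x)\|$ and $\|\gamma(\xi)\|=O(\|g(x)\|)$. Take $d$ from (4.8) and set $d^*=\Phi'(\xi,z)(d,-z)$. Then

$$g(x)+H(x)d^*=\Gamma-(\partial_z\Gamma)z+(\partial_\xi\Gamma)d=\gamma(\xi)+\gamma'(\xi)d+O(\|z\|^2+\|z\|\|d\|).$$

Thus $\|d^*\|=O(\|g(x)\|^\beta)$ and the residual is $O(\|g(x)\|^{1+\beta})$. On a smaller neighbourhood, (4.7) holds with $a=\beta/2$. □

Since $H(x^*)$ is self-adjoint and Fredholm, there is $\sigma>0$ such that its nonzero spectrum lies in $\{|\mu|\ge4\sigma\}$. On a small complex ball around $x^*$ we have $\|H(x)-H(x^*)\|\le\sigma$. There the Riesz projector

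$$P(x)=\frac1{2\pi i}\oint_{|\mu|=2\sigma}(\mu I-H(x))^{-1}\,d\mu$$

is holomorphic, bounded and of rank $k$. For real $x$ it is an orthogonal projector, and the spectrum of $H(x)$ on its kernel lies in $\{|\mu|\ge3\sigma\}$.

Let $\mathcal N$ be a ball around $x^*$ so small that these facts, Lemmas 1 and 4, and the bound $\|H\|\le1$ for real points hold on the ball of twice its radius. We also require $P$ and $H$ to be Lipschitz on the corresponding complex ball. The ball $\mathcal N$ does not depend on $m$. Fix $m$ such that

$$m\ge\max\{20,\,15/a,\,\sigma^{-2}\},\qquad (m+6)D<m^m,\qquad D:=(k+1)(m+1)^k. \tag{4.9}$$

All sufficiently large $m$ qualify. For real $x$ near $x^*$, the choice of $K$ gives

$$\|(I-P(x))\psi(H(x))\|\le e^{-9\sigma^2K}\le t^9. \tag{4.10}$$

In the rest of the section we consider a call of Algorithm 2.1 with $t$ small and

$$y\in\mathcal N,\qquad \|g(y)\|\le2t/\theta,\qquad \|v\|\le t/\theta,\qquad\text{where } v=\tilde g-g(y). \tag{4.11}$$

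The condition on $v$ is weaker than (1.2). We write

$$G(s)=g(y+s)+v,$$

so that $G(0)=\tilde g$. Recall that $t=\theta^m$ with $m\ge20$.

**Lemma 5.** *At every iteration of Algorithm 2.1,*

$$\|s\|\le\rho/2,\qquad \|e\|\le3t/\theta,\qquad \|e-G(s)\|=O(t\theta^7). \tag{4.12}$$

*With $H=H(x)$, every $w\in X$ satisfies*

$$|\langle e,Hw\rangle|\le O(t^2\theta^{-11})\|w\|+3(t/\theta)\operatorname{dist}(w,V). \tag{4.13}$$

*Moreover,*

$$\|w_1-\phi(H)e\|+\|w_2-\rho\psi(H)b\|=\tilde O(t\theta^7),\qquad \|u-H\psi(H)e\|=\tilde O(t^2/\theta^3). \tag{4.14}$$

*Proof.* Comparison with the point zero gives $\|e\|^2+\lambda\|s\|^2\le\|\tilde g\|^2\le9t^2/\theta^2$. This proves the first two bounds in (4.12). Since $T(0)=G(0)$, integrating the estimate of Lemma 1 gives $\|T(s)-G(s)\|=O(\rho t/\theta^2)$, which is the third.

For $w\in V$, stationarity in step 2 gives $\langle e,T'(s)w\rangle=-\lambda\langle s,w\rangle$. By Lemma 1,

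$$|\langle e,Hw\rangle|\le\big(\lambda\rho+O(t^2/\theta^3)\big)\|w\|=O(t^2\theta^{-11})\|w\|.$$

For general $w$, we split off its orthogonal projection onto $V$ and use $\|H\|\le1$. This gives (4.13). Finally, (4.14) follows from (2.6) and (4.12). □

The next lemma shows that all the vectors added to $V$ come from near one subspace of bounded dimension. That subspace is used only in the analysis.

**Lemma 6.** *There is a subspace $U\subset X$ with $\dim U\le D$, depending on $y$ and $v$ but not on the iteration, such that at every iteration*

$$\operatorname{dist}(s-w_1,U)\le t\theta^6,\qquad \operatorname{dist}(w_2,U)\le t\theta^6.$$

*Proof.* Let $E$ be the range of $P(y)$, and let $\Pi=I-P(y)$. The restriction $A$ of $H(y)$ to the range of $\Pi$ has an inverse of norm at most $1/(3\sigma)$. For $\xi$ in the complexification of $E$, consider the map

$$z\mapsto z-A^{-1}\Pi G(\xi+z)$$

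on the complexified range of $\Pi$. Its derivative is $O(\|\xi\|+\|z\|)$. Since $\Pi H(y)\xi=0$, its value at zero is $O(t/\theta+\|\xi\|^2)$.

So there is $r_0>0$, independent of $y$, $v$ and $t$, such that for $\|\xi\|\le r_0$ this map sends the ball $\|z\|\le r_0$ into itself with Lipschitz constant $1/2$. Its fixed point $z(\xi)$ is holomorphic in $\xi$ and is real for real $\xi$. Put $W(\xi)=\xi+z(\xi)$. The contraction estimate gives

$$\|s'-W(P(y)s')\|=O(\|\Pi G(s')\|)\qquad(s'\in X,\ \|s'\|\le\rho). \tag{4.15}$$

Let $b_1,\dots,b_k$ be an orthonormal basis of $E$. Define $U$ as the span of the Taylor coefficients at zero, up to degree $m$, of the $k+1$ maps

$$\xi\mapsto W(\xi),\qquad \xi\mapsto P(y+W(\xi))b_i\quad(i=1,\dots,k).$$

Then $\dim U\le D$. These maps are holomorphic and uniformly bounded for $\|\xi\|\le r_0$. By Cauchy's estimates, their values at real $\xi$ with $\|\xi\|\le\rho$ are within $O(\rho^{m+1})=O(t^2)$ of $U$.

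Consider first $s-w_1$. We have $\|w_1\|=\tilde O(t/\theta)$, so $\|s-w_1\|\le\rho$. By (4.12), (4.14) and (2.5),

$$G(s-w_1)=G(s)-Hw_1+O(\|w_1\|^2)=\psi(H)e+\tilde O(t\theta^7).$$

Also $\|\Pi P(x)\|\le\|P(x)-P(y)\|=O(\rho)$, so (4.10) gives $\|\Pi\psi(H)e\|=O(t\theta^8)$. Hence (4.15) yields

$$\operatorname{dist}(s-w_1,U)=\tilde O(t\theta^7).$$

Consider next $w_2$. Put $\xi=P(y)s$ and $x'=y+W(\xi)$. By (4.12) and (4.15), $\|x-x'\|=O(t/\theta)$. By (4.10), the vector $\psi(H)b$ is therefore within $O(t/\theta)$ of a vector of norm at most one in the range of $P(x')$.

The projectors $P(x')$ and $P(y)$ have equal finite rank and differ by at most $1/2$. So that vector equals $P(x')b'$ for some $b'\in E$ with $\|b'\|\le2$, and it lies within $O(t^2)$ of $U$. Multiplying by $\rho$ and using (4.14), we obtain

$$\operatorname{dist}(w_2,U)=\tilde O(t\theta^7).$$

For small $t$, both distances are at most $t\theta^6$. □

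**Lemma 7.** *Algorithm 2.1 returns at step 4, after at most $(m+6)D$ enlargements of $V$.*

*Proof.* Suppose that $d=(m+6)D+1$ enlargements take place. Since $s\in V$, adding $w_1$ to $V$ is the same as adding $s-w_1$, and these two vectors have the same distance from $V$. We thus obtain vectors $h_1,\dots,h_d$ of norm at most one. Each is at distance more than $\tau$ from the span of its predecessors. By Lemma 6, each is at distance at most $\nu=t\theta^6$ from $U$.

The first property gives $\|h_1\wedge\dots\wedge h_d\|>\tau^d$. Split each $h_i$ into its components in $U$ and $U^\perp$, and expand the exterior product. Terms with more than $D$ factors in $U$ vanish. Therefore

$$\tau^d<2^d\nu^{d-D}.$$

Since $\tau/\nu=1/\theta$ and $\nu=\theta^{m+6}$, this says that $1/\theta<2^d$, which is false for small $t$. By (4.9), the loop is long enough for the test in step 4 to succeed. □

We can now state the main result of this section.

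**Theorem 1.** *Let Assumptions 1 and 2 hold, let $x^*\in\mathcal S$, and let $m$ satisfy (4.9). For all sufficiently small $t$, every call of Algorithm 2.1 that satisfies (4.11) returns a point $x$ with*

$$\|x-y\|\le\rho/2,\qquad \|g(x)\|\le\|v\|+t\theta.$$

*Proof.* The first bound is in (4.12). For the second, consider the last iteration, and write $g=g(x)$ and $H=H(x)$. By Lemma 7 and (4.14), both $\phi(H)e$ and $\rho\psi(H)b$ are within $2\tau$ of $V$.

Apply (4.13) to $\phi(H)e$. Using (2.5) and $0\preceq I-\psi(H)\preceq I$, we get

$$\|(I-\psi(H))e\|^2\le\langle e,H\phi(H)e\rangle\le\tilde O(t^3\theta^{-12})+6t^2\theta^4=O(t^2\theta^4). \tag{4.16}$$

Apply (4.13) to $\rho\psi(H)b$ and divide by $\rho$. This gives $\langle H\psi(H)e,b\rangle=O(t^2\theta^{-11})$. By the definition of $b$ and (4.14),

$$\|H\psi(H)e\|\le\langle H\psi(H)e,b\rangle+2\|u-H\psi(H)e\|=O(t^2\theta^{-11}). \tag{4.17}$$

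We may assume that $\|g\|>t\theta$. By (4.11) and (4.12), also $\|g\|\le5t/\theta$. Take $d^*$ from Lemma 4 and put $r=g+Hd^*$. Then

$$\langle e,g\rangle=\langle e,r\rangle-\langle(I-\psi(H))e,Hd^*\rangle-\langle H\psi(H)e,d^*\rangle.$$

We have $\|Hd^*\|\le2\|g\|$, and (4.9) gives $t^a\le\theta^{15}$. By (4.7), (4.12), (4.16) and (4.17), the three terms are bounded in absolute value by

$$O(t^{1+a}\theta^{-2})\|g\|,\qquad O(t\theta^2)\|g\|,\qquad O(t^2\theta^{-11})\|g\|^a\le O(t^{1+a}\theta^{-12})\|g\|.$$

The last inequality uses $\|g\|>t\theta$. It follows that

$$\langle e,g\rangle\le O(t\theta^2)\|g\|.$$

On the other hand, $e=g+v+O(t\theta^7)$, so

$$\langle e,g\rangle\ge\|g\|^2-\big(\|v\|+O(t\theta^7)\big)\|g\|.$$

Combining these and dividing by $\|g\|$ gives $\|g\|\le\|v\|+O(t\theta^2)$. For small $t$, this is at most $\|v\|+t\theta$. □

## 5 Complexity

We now combine the two phases.

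**Theorem 2.** *Let Assumptions 1 and 2 hold. There is an integer $m_0$ with the following property. For each $m\ge m_0$ there are $\delta_0>0$ and $C$ such that, for $\delta\le\delta_0$ and all errors allowed by (1.2):*

1. *Algorithm 2.2 makes one evaluation at level $\delta$ and at most $C\log(1/\delta)$ other evaluations, all at levels at least $\delta^{1-1/m}$.*
2. *Its output satisfies $\|g(x)\|\le\|v\|+\delta^{1+1/m}$, where $v$ is the error of the evaluation at level $\delta$.*

*The conclusions remain valid if that one evaluation only satisfies $\|v\|\le\delta^{1-1/m}$.*

*Proof.* Cover the compact set $\mathcal S$ by finitely many of the balls $\mathcal N$ of Section 4. Choose $m_0$ so that (4.9) holds for all their centres when $m\ge m_0$. Their union contains all points within some positive distance of $\mathcal S$.

By construction, $\ell^{-1/2}<\eta\le\ell^{-1/4}$. By Lemma 2, step 1 uses at most $1+4\Delta\ell$ evaluations. By Lemma 3, its final point is at distance $o(1)$ from $\mathcal S$ as $\delta\to0$, uniformly in the errors. Since $t_{j_0-i}\le t_{j_0}^{1+i/m}$, we also have

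$$\sum_{j=0}^{j_0}t_j^{9/m}\le\frac{t_{j_0}^{9/m}}{1-t_{j_0}^{9/m^2}}=o(1). \tag{5.18}$$

For the call at level $t=t_j$, we have $t/\theta=t_{j+1}$. We claim that its input lies in one of the balls and satisfies $\|g(y)\|\le2t_{j+1}$. For $j=j_0$ this follows from Lemmas 2 and 3. If it holds for some $j\ge1$, Theorem 1 gives an output with gradient norm at most $2t_j$, at distance at most $t_j^{9/m}$ from the input. By (5.18), this output is still in one of the balls. This proves the claim, and Theorem 1 at $j=0$ gives statement 2.

Step 2 makes $O\big(\sum_j\log(1/t_j)\big)=O(\ell)$ evaluations. All but one have level at least $t_1=\delta^{1-1/m}$. For small $\delta$, the same holds for the level $\eta/4$ of step 1. □

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $m\ge m_0$. For all sufficiently small $\epsilon$, Algorithm 2.2 with $\delta=\epsilon(1-\epsilon^{1/m})$ returns an $\epsilon$-stationary point after $O(\log(1/\epsilon))$ evaluations. For every $p>0$, its total cost is*

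$$(1+o(1))\,\epsilon^{-p}.$$

*Proof.* We have $\delta+\delta^{1+1/m}\le\epsilon$ and $\delta/\epsilon\to1$. By Theorem 2, the cost is at most $\delta^{-p}\big(1+C\delta^{p/m}\log(1/\delta)\big)$. □

The algorithm does not use $p$. With exact gradients, its points lie in $x_0$ plus the span of the gradients already computed. For such methods the order $\log(1/\epsilon)$ cannot be improved, even for a strongly convex quadratic on $\ell^2$ [13, Section 2.1.4].

The number $m_0$ is generally unknown. At the price of a constant factor, we can dispense with it and also certify the output.

**Corollary 2.** *There is a method, with inputs $x_0$ and $\epsilon\in(0,1)$ only, that terminates at an $\epsilon$-stationary point whenever Assumption 1 holds. If Assumption 2 holds too, then as $\epsilon\to0$ it makes $O(\log(1/\epsilon))$ evaluations, at total cost $O(\epsilon^{-p})$ for every $p>0$.*

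*Proof.* For $m=20,21,\dots$, run Algorithm 2.2 with $\delta=\epsilon/4$. Evaluate the gradient at its output at level $\epsilon/4$, and accept the output if the result has norm at most $3\epsilon/4$. After each rejection, advance by one evaluation a separate run of step 1 with $\eta=4\epsilon/5$. Accept the point of that run if it stops.

Every accepted point is $\epsilon$-stationary, and Lemma 2 guarantees termination. Under Assumption 2 and for small $\epsilon$, the attempt with $m=m_0$ has gradient norm at most $\epsilon/2$ and is accepted. The evaluation count in the proof of Theorem 2 does not depend on success. So each of the finitely many attempts makes $O(\log(1/\epsilon))$ evaluations and costs $O(\epsilon^{-p})$. □

We finally show that the constant in Corollary 1 cannot be lowered, and that analyticity cannot be replaced by smoothness. Consider a deterministic method that receives $\epsilon$ and learns about the objective only through (1.2). We say that it *solves $f$ with constant $C$* if, for all sufficiently small $\epsilon$ and all admissible errors, it returns an $\epsilon$-stationary point at cost at most $C\epsilon^{-p}$.

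**Theorem 3.** *Fix $p>0$ and such a method.*

1. *For every differentiable $f$ on $X\ne\{0\}$, there are arbitrarily small $b\in X$ such that the method does not solve $f+\langle b,\cdot\rangle$ with any constant $C<1$.*
2. *For $X=\mathbb R$, there is a convex $C^\infty$ function with bounded level sets and $f''\le1$ that the method does not solve with any constant.*

*Proof.* For statement 1, fix a unit vector $w$. Choose arbitrarily small tolerances $\epsilon_j$ with $2\sum_{i>j}\epsilon_i<\epsilon_j/j$. Starting from $b_0=0$, we define

$$b_j=b_{j-1}\pm(1+1/j)\epsilon_jw,\qquad b=\lim_j b_j.$$

To choose the $j$th sign, run the method with tolerance $\epsilon_j$. Answer with $g(x)+b_{j-1}$ as long as the requested levels exceed $(1+2/j)\epsilon_j$. These answers are admissible for $f+\langle b,\cdot\rangle$, whatever the signs.

If the method requests a smaller level, it pays at least $(1+2/j)^{-p}\epsilon_j^{-p}$. If it never stops, it fails. In these two cases either sign will do. Otherwise it returns a point $x$, and one of the signs gives $\|g(x)+b_j\|\ge(1+1/j)\epsilon_j$. With that sign, $\|g(x)+b\|>\epsilon_j$. This proves statement 1.

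For statement 2, let $g_0$ be a $C^\infty$ function with $0\le g_0'\le1/2$ that vanishes exactly on $B_1=[0,1]$. Suppose that $g_{j-1}$ and a closed interval $B_j$ are defined. Run the method with a tolerance $\epsilon_j$, specified below, until it stops or is about to exceed the cost $j\epsilon_j^{-p}$. All its requests have level at least $j^{-1/p}\epsilon_j$, and at most $3^pj$ have level below $3\epsilon_j$.

During this run we keep an interval $B$, initially $B_j$, and proceed as follows.

- A request at level at least $3\epsilon_j$ is answered with $g_{j-1}(x)$.
- At any other request, $B$ is replaced by one of its two closed outer thirds that does not contain $x$. The answer is $g_{j-1}(x)-2\epsilon_j$ if $x$ is to the left of the new $B$, and $g_{j-1}(x)+2\epsilon_j$ if it is to the right.
- If the method returns a point, $B$ is shrunk once more in the same way to exclude it.

Let $B_{j+1}$ be the closed middle third of the final $B$. Let $\chi_j$ be a nondecreasing $C^\infty$ function equal to $-1$ to the left of $B$, to $0$ on $B_{j+1}$, and to $1$ to the right of $B$. Set $g_j=g_{j-1}+2\epsilon_j\chi_j$.

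The final $B$ belongs to a finite list that does not depend on $\epsilon_j$. We can therefore fix $\epsilon_j$ beforehand so small that $2\epsilon_j\chi_j$ and its first $j$ derivatives are bounded by $2^{-j-1}$. We also let the tolerances decrease fast enough that $2\sum_{i>j}\epsilon_i\le j^{-1/p}\epsilon_j$.

The limit $g=\lim g_j$ is $C^\infty$, satisfies $0\le g'\le1$, and makes all the answers admissible. Its antiderivative has bounded level sets. All the summands of $g$ are nondecreasing and vanish on $\bigcap_jB_j$, so they never have opposite signs. Hence $|g|\ge2\epsilon_j$ at any point returned in the $j$th run. For every $j$, the method thus either fails or pays more than $j\epsilon_j^{-p}$. □

With $f(x)=\frac12\|x\|^2$, statement 1 shows that the constant one is optimal already for linear least-squares problems.

## 6 Applications

We consider the two kinds of problem that motivated [2].

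### 6.1 Problems of data assimilation type

Let

$$f(x)=\frac12\|F_0(\mathcal Kx)\|^2+\frac12\|x-x_b\|^2,$$

where $x_b$ is a background state. Here $\mathcal K$ is a compact linear map from $X$ into a Banach space $Y$, for example the square root of a smoothing covariance operator. The map $F_0$ is analytic on $Y$, with values in a Hilbert space.

With $\varphi=\frac12\|F_0\|^2$, we have

$$g(x)=x-x_b+\mathcal K^*\varphi'(\mathcal Kx),\qquad H(x)=I+\mathcal K^*\varphi''(\mathcal Kx)\mathcal K.$$

The level sets are bounded, and $\mathcal K$ maps bounded sets to relatively compact sets. Hence $H$ is bounded on bounded sets. It is Fredholm, being the identity plus a compact operator. If $g(x_j)\to0$ along a bounded sequence, we can pass to a subsequence on which $\mathcal Kx_j$ converges. The formula for $g$ then shows that $x_j$ converges.

Assumptions 1 and 2 therefore hold after scaling by a Hessian bound, and Corollary 1 applies to the undiscretized problem. The discretization has only to deliver (1.2). No condition on the size of the residual or the uniqueness of the solution is needed.

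### 6.2 Subsampled problems

Suppose that at any $x$ we can draw independent unbiased estimates of $g(x)$ whose mean squared error is at most $\Sigma^2$. Given $N$, run Algorithm 2.2 with $\delta=N^{-1/2}$. Use the mean of $N$ draws for the evaluation at level $\delta$. For any other evaluation, at level $t$, use the mean of $\lceil\ell^2/t^2\rceil$ draws.

**Corollary 3.** *Let Assumptions 1 and 2 hold, and let $m\ge m_0$. With probability tending to one as $N\to\infty$, the method uses $N+o(N)$ draws and returns $x$ with*

$$\|g(x)\|\le\|v\|+o(N^{-1/2}),$$

*where $v$ is the error of the mean of the $N$ draws taken at a single point.*

*Proof.* By Chebyshev's inequality, each coarse evaluation violates (1.2) with conditional probability at most $\Sigma^2/\ell^2$. By Theorem 2, the first violation, if there is one, occurs among the first $C\ell$ coarse evaluations. Its probability is therefore $O(1/\ell)$. Likewise, $\|v\|>\delta^{1-1/m}$ has probability at most $\Sigma^2N^{-1/m}$. Outside these events Theorem 2 applies, and the coarse evaluations use $O(\ell^3N^{1-1/m})$ draws. □

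So the final gradient is, to first order, no larger than the error of estimating one gradient from the whole budget. For nondegenerate solutions, efficiency of this kind is classical [15, 19]. Corollary 3 allows singular and non-isolated ones.

## 7 Conclusions

For analytic problems satisfying Assumptions 1 and 2, dynamic accuracy can reduce the cost of finding a stationary point asymptotically to that of one evaluation at the final accuracy. This holds for every polynomial cost law, with a logarithmic number of evaluations. For deterministic gradient methods, the constant is optimal and the conclusion fails for $C^\infty$ objectives.

The result has limits. The thresholds $m_0$ and $\delta_0$ depend on the problem, the constants grow quickly with $m$, and we make no claim about performance at moderate accuracy. The returned point need not be near a minimizer. Our lower bounds concern gradient information only. It remains open whether a method with models of low degree can achieve the same cost.
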